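# From the Top Reward-Cost Ratio to the Best Budgeted Policy in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The top reward-cost ratio is a reliable guide only when there is one budget and it is very large. In general, the optimal policy switches arms according to what is left, and it solves a stochastic knapsack problem with infinitely many states. We determine how many pulls are needed to learn this policy to accuracy $\epsilon$, with $K$ arms and plays of at most $H$ pulls. Rewards are bounded, the joint laws of rewards and costs are otherwise arbitrary, and the learned policy gets no extra budget. With one budget, the answer is $\Theta(KH\epsilon^{-2}\log\frac1\delta)$, the same as for selecting a single arm. With two or more budgets, it is $\tilde\Theta(KH\min\{K,H\}\epsilon^{-2})$ in the worst case over side constraints, however many budgets there are. With $d$ budgets, integer costs and no side constraints, it is $\tilde\Theta(KH\min\{K,H,d\}\epsilon^{-2})$. Thus the number of plays' worth of data is essentially independent of the length of a play. The proofs treat every Bellman equation as a best-ratio problem, for which relative accuracy is enough.**

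## I. Introduction

In many multi-armed bandit (MAB) applications, a pull yields a reward and also consumes a resource. Qin *et al.* [1] studied how to find, with fixed confidence, the arm with the largest ratio of mean reward to mean cost. They left open the probably approximately correct (PAC) version and the case of dependent rewards and costs. Their upper and lower bounds also differ by a factor $\log K$.

The ratio stands in for a more basic goal, which is to earn as much as possible before the resource runs out. It can be a poor substitute. With a budget of $100$, an arm with reward $1$ and cost $51$ has a better ratio than an arm with reward $0.95$ and cost $50$, yet it earns $1$ instead of $1.9$. A transmitter with both a deadline and a battery has no single ratio to maximize. Its best channel depends on the time and energy that remain.

In this paper, we study the exploration problem for the optimal policy itself. Two difficulties arise. First, errors can accumulate over the $H$ pulls of a play. Second, a policy computed from data can overfit that data. Drawing fresh data for each step of the dynamic program avoids reuse, but takes order $H^2$ pulls per arm, since each step must detect events of probability $1/H$.

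We address both difficulties by returning to ratios. Resources only decrease, so the optimal value decreases along every trajectory. Call its expected decrease during a pull the *shadow cost*. The Bellman equation says that the top ratio of reward to shadow cost equals one. Shadow costs add up to the initial value, so relative errors in these ratios do not accumulate.

Our contributions are the following. Here $\tilde O$ and $\tilde\Theta$ hide logarithms of $K,H,1/\epsilon,1/\delta$ and, in the integer case, of the budgets.

- **One budget.** We learn the policy with $O(KH\epsilon^{-2}\log\frac1\delta)$ pulls, under any dependence between reward and cost. The resource spent is $O(K\epsilon^{-2}\log\frac1\delta)$ times the budget, with no dependence on $H$ (Theorem 1).
- **Many budgets.** We show that $\tilde O(KH\min\{K,H\}\epsilon^{-2})$ non-adaptive pulls suffice, whatever the number $d$ of budgets and the supports of the costs. With integer costs and no side constraints, the minimum may also include $d$ (Theorem 2).
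- **Lower bounds.** The first bound is optimal up to a constant, and the others up to logarithms. With side constraints, a second budget already changes the dependence on $K$ from linear to quadratic when $H\ge K$ (Theorem 3).

Section II discusses related works, and Section III formulates the problem. Section IV gives the algorithms, Section V the lower bounds, and Section VI concludes.

## II. Related Works

**Identifying one arm:** An $\epsilon$-optimal arm can be found with $\Theta(K\epsilon^{-2}\log\frac1\delta)$ pulls [3], [4]. The ratio criterion was studied with a fixed exploration budget in [2] and with fixed confidence in [1]. These works output one arm.

**Playing under a budget:** Regret bounds for bandits with knapsacks [6], [7] compare the player with a linear program or with the top ratio. They are informative when the budgets are large. For known distributions, stochastic knapsack has constant-factor approximations, including with correlated rewards [8]–[10]. Planning from samples by tree search was studied in [11].

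**Horizon-free learning:** Jiang and Agarwal [14] asked whether the number of episodes needed in reinforcement learning must grow with their length. Horizon-free bounds are known that are polynomial in the number of states [15] or in the dimension of a linear mixture model [16]. Both quantities can be infinite here.

The closest works are [12] and [13]. Guo *et al.* [12] showed that $\tilde O(n/\epsilon^2)$ samples of each of $n$ independent scalar variables suffice for strongly monotone problems. Agarwal *et al.* [13] obtained $\sqrt{T\log T}$ regret over $T$ plays for monotone problems, including stochastic knapsack, with further polynomial factors. Both use stochastic dominance on the real line. Theorem 1 also uses the order of the line, but it allows correlated pairs and has no extra logarithm. Theorem 2 requires a different method, because monotone functions of two or more costs do not obey a distribution-free uniform law of large numbers.

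We borrow three ideas. Our way of avoiding a union bound over arms follows the analysis of MOSS [17]. Computing values in increasing order is the principle of Dijkstra-type methods [18]. Combining large batches with small, frequently renewed ones is in the spirit of variance-reduced value iteration [19].

## III. Problem Formulation

There are $K$ arms and $d$ resources. A pull of arm $i$ returns a pair $(X,C)\in[0,1]\times[0,\infty)^d$ with unknown law $P_i$, independently of other pulls. The coordinates of a pair may be arbitrarily dependent.

A *play* starts with a known budget vector $B\in(0,\infty)^d$. Its state is $s=(n,b)$, where $n\in\mathbb N^K$ counts the pulls of each arm and $b$ is the remaining budget. The initial state is $s_0=(0,B)$. The player may stop, or pull an arm from a known set $\mathcal A(n)$, where

$$\mathcal A(n)\supseteq\mathcal A(n')\ \text{ if } n\le n',\qquad \mathcal A(n)=\emptyset\ \text{ if } |n|:=\textstyle\sum_i n_i\ge H. \tag{1}$$

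If a pull of arm $i$ has $C\le b$ coordinatewise, she collects $X$ and moves to $s'=(n+\mathbf 1_i,b-C)$. Otherwise the pull *overflows*: she collects nothing and moves to a terminal state $\perp$. Earlier rewards are kept.

The rule $\mathcal A$ is *unrestricted* if all arms are available whenever $|n|<H$. This is the usual budgeted bandit. Condition (1) also allows side constraints, such as items that can be used once, conflicts between arms, and a fixed arrival order.

A policy $\pi$ may be randomized and may depend on the history of the play. Let $V^\pi$ be its expected total reward, and let $V^*=\max_\pi V^\pi$.

***Definition 1:*** *A learner pulls arms freely and then outputs a policy $\pi$. It is $(\epsilon,\delta)$-PAC if, on every instance, with probability at least $1-\delta$,*

$$V^\pi\ge V^*-\epsilon(1+V^*).$$

*Its sample complexity is its expected number of pulls $\mathbb E[\tau]$.*

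**Problem definition:** *Given $K,H,B,\mathcal A$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, find an $(\epsilon,\delta)$-PAC learner with the smallest worst-case sample complexity.*

All constants hidden by $O(\cdot)$ are absolute.

## IV. Algorithm Design

### A. Preliminaries

Write $(n,b)\succeq(n',b')$ if $n\le n'$ and $b\ge b'$, and put $\perp$ below every state. A pull always leads from $s$ to some $s'\preceq s$. The model also has the following property.

**(M)** If $s\succeq t$, every arm available at $t$ is available at $s$. For each fixed outcome of that arm, the reward collected at $s$ is at least that collected at $t$, and $s'\succeq t'$.

Call a function $U$ on states *monotone* if it is nondecreasing in this order and $U(\perp)=0$. Define the reward and the shadow cost of arm $i$ at $s=(n,b)$ by

$$\mu(s,i)=\mathbb E_i[X\mathbf 1\{C\le b\}],\qquad c_U(s,i)=\mathbb E_i[U(s)-U(s')].$$

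For any policy and any stopping time $T$ within a play, the sum of shadow costs telescopes:

$$\mathbb E\sum_{t<T}c_U(s_t,i_t)=U(s_0)-\mathbb E\,U(s_T). \tag{2}$$

***Lemma 1:*** *The optimal value function $V$ is monotone. Every available arm satisfies $\mu(s,i)\le c_V(s,i)$, with equality for an optimal arm.*

*Proof:* We have $V(s)=\max_i\{\mu(s,i)+\mathbb E_iV(s')\}$, where the maximum is over available arms and an empty maximum is zero. This gives the second claim. By (M), this Bellman operator preserves monotonicity. Applying it $H$ times to the zero function gives $V$. ∎

In particular, the expected future reward of any policy from any state is at most $V^*$.

### B. Algorithm Design with One Budget

Let $d=1$. An exploratory pull can be cut off once its cost exceeds $B$, since it would overflow in every state. Define the *price* of a pull as

$$W=\max\{1/H,\ \min(C,B)/B\},\qquad w_i=\mathbb E_i[W].$$

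Every play has total price at most $3$. A learner with total price $p$ makes at most $Hp$ pulls and spends at most $Bp$ units of the resource.

Fix an integer $N\ge1$. To draw a *batch* from an arm, pull it until the total price reaches $4$, and let $h$ be the number of these pulls. Discard them, and keep $Nh$ fresh pulls.

**Algorithm 1** Self-Correcting Greedy (SCG)

1. Draw one batch from each arm.
2. For $t=1,\dots,K$:
   - Let $\hat P_i$ be the empirical law of all batches of arm $i$. Let $U$ be the optimal value function of this model. Let $\pi_t$ pull an optimal arm of this model in every state where an arm is available.
   - Play $\pi_t$ once on the real arms, and set
   $$\hat q_i=\sum_{\text{pulls of } i}\Big(2\,\frac{U(s)-U(s')}{1+U(s_0)}+W\Big).$$
   - Select arm $i$ with probability $\hat q_i/5$, and no arm with the remaining probability. Draw one more batch from the selected arm.
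3. Return $\pi_t$ for a uniformly random $t$.

The selection is well defined, because $\hat q_i\ge0$ by Lemma 1 and $\sum_i\hat q_i\le2+3$.

***Theorem 1:*** *For $d=1$ and every rule (1), there is an $(\epsilon,\delta)$-PAC learner whose expected total price is $O(K\epsilon^{-2}\log\frac1\delta)$. In particular, its sample complexity is $O(KH\epsilon^{-2}\log\frac1\delta)$.*

*Proof:* We bound the error of each empirical law, convert it into a loss, and average over rounds. The last step amplifies the confidence.

**Step 1:** Let $\mathcal G$ contain the functions $\mathbf 1\{C>u\}$, $\mathbf 1\{C\ge u\}$ and $X\mathbf 1\{C\le u\}$ for $0\le u\le B$. Write $Pg$ for the mean of $g$ under $P$. When arm $i$ has $k$ batches, define

$$e_{i,k}=\sup_{g\in\mathcal G}\frac{|\hat P_ig-P_ig|}{P_ig+w_i}.$$

We regard all batches as drawn in advance, and claim that

$$\mathbb E\,e_{i,k}^4=O\big((Nk)^{-2}\big). \tag{3}$$

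Drop the index $i$ and first fix the sample size $m$. The class $\mathcal G$ is a union of two pointwise ordered families, and we treat each separately. For $j\ge0$, the members with $Pg\le2^jw$ have an envelope $F\le1$ with $PF\le2^jw$.

Apply symmetrization [20, Lemma 2.3.1] to these members. Given the sample, their symmetrized sums are partial sums of one sequence of independent centered variables, ordered by cost. With $z=m2^jw$, Doob's and Khintchine's inequalities give

$$\mathbb E\sup_{Pg\le 2^jw}|m(\hat P-P)g|^4=O\Big(\mathbb E\big(\textstyle\sum_{l\le m}F_l^2\big)^2\Big)=O(z^2+z).$$

If $j$ is the least index with $Pg\le2^jw$, then $m(Pg+w)\ge z/2$. Summing over $j$ yields $\mathbb Ee^4=O((mw)^{-2}+(mw)^{-3})$.

Now $m=N(h_1+\dots+h_k)$, and the retained pulls are independent of the $h$'s. For $x\le1$, the Chernoff bound gives $\mathbb P(hw\le x)\le(ex/4)^4\le x^4$. Thus $\mathbb E(hw)^{-3}\le4$, and Jensen's inequality proves (3).

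Wald's identity gives $\mathbb E[h]w\le5$. Hence a batch has expected price at most $5(N+1)$, and SCG has expected price $O(KN)$.

**Step 2:** Fix a round. Write $e_i$ for the current errors and $U_0=U(s_0)$, and let hats denote empirical quantities. As a function of $C$, the difference $U(s)-U(s')$ is nondecreasing and lies in $[0,U_0]$. Integrating over its level sets gives

$$|\hat c_U-c_U|\le e_i(c_U+U_0w_i).$$

We also have $|\hat\mu-\mu|\le e_i(\mu+w_i)$. By Lemma 1, $\hat\mu\le\hat c_U$, with equality for the arm chosen by $\pi_t$. Since $(1-e)/(1+e)\ge1-2e$ for $e\geq 0$, it follows that

$$c_U\ge(1-2e_i)\mu-e_i(1+U_0)w_i\quad\text{for every available arm}, \tag{4}$$

$$\mu\ge(1-2e_i)c_U-e_i(1+U_0)w_i\quad\text{for the arm chosen by }\pi_t. \tag{5}$$

Fix a true optimal policy. Let $R_i^*$ and $W_i^*$ be its expected total reward and price on arm $i$. Put $q_i^*=2R_i^*/(1+V^*)+W_i^*$, so that $\sum_iq_i^*\le5$. If $U_0\le V^*$, summing (4) along this policy and using (2) gives

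$$1+U_0\ge(1+V^*)\Big(1-\sum_ie_iq_i^*\Big).$$

This inequality is trivial if $U_0>V^*$.

Let $q_i$ be the conditional mean of $\hat q_i$ at the start of the round. Summing (5) along $\pi_t$ gives $1+V^{\pi_t}\ge(1+U_0)(1-\sum_ie_iq_i)$. Together,

$$\frac{V^*-V^{\pi_t}}{1+V^*}\le\sum_ie_iq_i^*+\sum_ie_iq_i. \tag{6}$$

**Step 3:** By (3), $\mathbb E\sup_ke_{i,k}\le(\sum_k\mathbb Ee_{i,k}^4)^{1/4}=O(N^{-1/2})$. The $q_i^*$ are deterministic, so the first sum in (6) has mean $O(N^{-1/2})$.

The second sum is five times the conditional mean of the error of the selected arm, counted as zero if none is selected. A selected arm receives a new batch, so each pair $(i,k)$ is selected at most once. By Hölder's and Jensen's inequalities, the selected errors have expected total at most

$$K^{3/4}\Big(\sum_{i,k}\mathbb Ee_{i,k}^4\Big)^{1/4}=O(KN^{-1/2}).$$

Therefore the output of SCG satisfies $\mathbb E[V^*-V^\pi]=O(N^{-1/2})(1+V^*)$.

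**Step 4:** Let $\alpha=\epsilon/6$ and $A=1+V^*$. Choose $N=O(\alpha^{-2})$ so that SCG returns a policy with $1+V^\pi\ge(1-\alpha)A$ with probability at least $0.9$.

Let $Y$ be the total reward of a play. Future rewards have conditional mean at most $V^*$, so expanding the square gives $\mathbb EY^2\le V^*+2(V^*)^2$. Define a *score* of $\pi$ as one plus the average reward of $O(\alpha^{-2})$ plays. By Chebyshev's inequality, a score is within $\alpha A$ of $1+V^\pi$ with probability at least $0.9$.

Let $R$ be a sufficiently large multiple of $\log\frac1\delta$. Run SCG $R$ times, score each output once, and let $v$ be the median score. With probability at least $1-\delta/3$, we have $(1-2\alpha)A\le v\le(1+\alpha)A$.

Next, draw up to $R$ fresh outputs, one at a time. Return the first whose median over $R$ independent scores is at least $(1-3\alpha)v$. If there is none, return any policy. All these medians are accurate to $\alpha A$ with probability at least $1-\delta/3$.

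When $v$ lies in the stated range, each candidate is accepted with probability at least $0.8$. So all are rejected with probability at most $\delta/3$, and the expected number examined is at most $5/4+\delta R=O(1)$. Outside the three failure events,

$$1+V^\pi\ge\big((1-3\alpha)(1-2\alpha)-\alpha\big)A\ge(1-\epsilon)A.$$

The expected total price is $O(RK\alpha^{-2})$. ∎

**Remark 1.** The price bound contains neither $H$ nor the smallest mean cost. It holds even when the optimal policy makes a huge number of very cheap pulls.

### C. Algorithm Design with Many Budgets

For $d\ge2$, Step 1 above fails. On a line $C_1+C_2=\text{const}$, every set of outcomes is the level set of some monotone function.

We instead build the value function from low values to high values. The part of a shadow cost that comes from drops larger than $u$ involves only values at least $u$ below the current level. One batch can therefore estimate this part throughout a range of $u$ in value, without influencing the function it estimates.

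Let $S=\binom{K+H}{K}$. If $\mathcal A$ is unrestricted and costs and budgets are integers, we may instead take $S=(H+1)\prod_{l\le d}(B_l+1)$. Set

$$\eta=\frac{\epsilon}{22},\quad J=\Big\lceil\log_2\frac H\eta\Big\rceil,\quad \Lambda=\log\frac{4KJ^22^JS}{\eta\delta},\quad m=\Big\lceil\frac{3J\Lambda}{\eta}\Big\rceil.$$

**Algorithm 2** Level Certification (LC)

1. From each arm, draw $J+1$ independent samples of size $2^Jm$. Use one to compute the empirical rewards $\hat\mu(s,i)$. Index the others by $j=0,\dots,J-1$. Cut sample $j$ into $2^{J-j}$ batches of size $2^jm$, numbered from $0$.
2. For each cap $L\in\{1,2,4,\dots\}$ with $L<2H$, set $\gamma=2^{-J}L$, $u_j=2^j\gamma$ and $U_0\equiv0$. For $\ell=0,\gamma,\dots,L-\gamma$:
   - Define $\phi_{j,\ell}(s')=\min\{u_j,\ (\ell+\gamma-u_j-U_\ell(s'))_+\}$.
   - Average $\phi_{j,\ell}(s')$ over the outcomes in batch $\lfloor\ell/u_j\rfloor$ of sample $j$ of arm $i$, where $s'$ is the successor of $s$. Let $\hat c_\ell(s,i)$ be the sum of these averages over $j$.
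   - If $U_\ell(s)=\ell$ and some available arm passes the ratio test $\hat\mu(s,i)\ge\hat c_\ell(s,i)$, set $U_{\ell+\gamma}(s)=\ell+\gamma$. Otherwise set $U_{\ell+\gamma}(s)=U_\ell(s)$.
3. For each cap, let $\pi_L$ pull at $s$ an arm that passed the last test raising the value of $s$. It stops if $U_L(s)=0$.
4. Return the $\pi_L$ that maximizes $U_L(s_0)-6\eta L$.

These definitions can be evaluated at any given state by a finite recursion.

***Theorem 2:*** *For every $d$ and every rule (1), LC is $(\epsilon,\delta)$-PAC. Its number of pulls is*

$$O\Big(\frac{KH}{\epsilon^2}\,\log^2\frac{2H}{\epsilon}\cdot\log\frac{SKH}{\epsilon\delta}\Big),$$

*where one can always take $\log S\le\min\{K,H\}\log(K+H)$.*

*Proof:* The number of pulls is $K(J+1)2^Jm$, which has the stated order. Fix a cap $L$ and write $U=U_L$. By construction, $U_\ell=\min(U,\ell)$ and $\gamma H\le\eta L$.

**Step 1:** Every $U_\ell$ is monotone, whatever the data. Suppose this holds at level $\ell$. Let $s\succeq t$, and suppose that arm $i$ raises the value of $t$ at this level. Then $U_\ell(s)=\ell$. The same batches are used at both states, so (M) gives

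$$\hat\mu(s,i)\ge\hat\mu(t,i)\ge\hat c_\ell(t,i)\ge\hat c_\ell(s,i).$$

Hence the value of $s$ is also raised, which completes the induction.

**Step 2:** We bound the error at a fixed state. The number $\phi_{j,\ell}(s')$ is the length of

$$[0,\ell-U_\ell(s')]\cap[u_j-\gamma,\,2u_j-\gamma].$$

The second intervals tile $[0,L-\gamma]$. Thus $\sum_j\phi_{j,\ell}=\ell-U_\ell$, and $\hat c_\ell$ estimates

$$c_\ell(s,i)=\mathbb E_i[\ell-U_\ell(s')].$$

Let $k=\lfloor\ell/u_j\rfloor$. Since $\ell+\gamma-u_j\le ku_j$, the function $\phi_{j,\ell}$ is determined by $U_{ku_j}$. That function was computed at levels below $ku_j$, which do not use batch $k$ of sample $j$. Therefore $\phi_{j,\ell}$ is independent of the batch on which it is averaged.

Consider an average of $r$ independent copies of a variable in $[0,u]$ with mean $\nu$. By Bernstein's inequality, its error exceeds $\eta\nu+a$ with probability at most $2\exp(-r\eta a/(3u))$. Apply this conditionally to $\phi_{j,\ell}$, with $u=u_j$, $r=2^jm$ and $a=\gamma/J$. Apply it also to the reward, with $u=L$, $r=2^Jm$ and $a=\gamma$. Each failure probability is at most $2e^{-\Lambda}$.

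Call $s$ *bad* unless, for all available $i$ and all $\ell$,

$$|\hat c_\ell-c_\ell|\le\eta c_\ell+\gamma,\qquad|\hat\mu-\mu|\le\eta\mu+\gamma. \tag{7}$$

A fixed state is bad with probability at most $4KJ2^Je^{-\Lambda}=\eta\delta/(JS)$.

**Step 3:** We show that no policy is likely to reach a bad state. Give each arm a fresh list of $H$ outcomes, from which a play reads its pulls. Once the lists are fixed, a state is determined by its count vector. So all policies together can visit at most $\binom{K+H}{K}$ states other than $\perp$, and these states are independent of the data.

In the unrestricted integer case, all quantities depend on a state only through $(|n|,b)$. There are at most $(H+1)\prod_l(B_l+1)$ such pairs.

Let $\beta$ be the probability, given the data, that one of the states determined by the lists is bad. For either choice of $S$, Step 2 gives $\mathbb E\beta\le\eta\delta/J$. There are at most $J$ caps. By Markov's inequality, with probability at least $1-\delta$, we have $\beta\le\eta$ for every cap. Assume this from now on. Then every policy, including one that depends on the data, reaches a bad state with probability at most $\eta$.

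**Step 4:** Suppose that $s$ is not bad and $U(s)=\ell+\gamma>0$. The arm chosen by $\pi_L$ passed the test at level $\ell$, and $c_U\le c_\ell+\gamma$. By (7),

$$\mu\ge(1-2\eta)c_\ell-2\gamma\ge(1-2\eta)c_U-3\gamma.$$

Sum this along $\pi_L$ until the play ends or reaches a bad state. By (2),

$$V^{\pi_L}\ge(1-2\eta)(U(s_0)-\eta L)-3\eta L\ge U(s_0)-6\eta L. \tag{8}$$

**Step 5:** Take the cap with $\max(1,V^*)\le L<2\max(1,V^*)$. We claim that

$$U(s_0)\ge V^*-5\eta L. \tag{9}$$

This is clear if $U(s_0)=L$. Otherwise, by Step 1, every state $s$ has $\ell:=U(s)<L$. So every available arm failed the test at level $\ell$. Step 1 also gives $U(s')\le\ell$, whence $c_\ell=c_U$. If $s$ is not bad, (7) implies that every available arm satisfies

$$c_U\ge(1-2\eta)\mu-2\gamma.$$

Sum this along an optimal policy until the play ends or reaches a bad state. The expected reward collected by then is at least $(1-\eta)V^*$, because the value of any state is at most $V^*$. By (2), $U(s_0)\ge(1-3\eta)V^*-2\eta L$, which proves (9).

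Inequality (8) holds for every cap. Hence the returned policy has value at least $V^*-11\eta L\ge V^*-\epsilon(1+V^*)$. ∎

**Remark 2.** The proof uses only (M), the relation $s'\preceq s$, and the fact that the state is determined by the multiset of observed arm-outcome pairs. It therefore applies on arbitrary outcome spaces whenever available arms and rewards in $[0,1]$ can only decrease as that multiset grows. This includes adaptive maximization of a known monotone submodular function of the outcomes with marginal gains at most one.

## V. Lower Bound of Sample Complexity

We use the following change-of-measure fact [5, Lemma 1 and its proof]. Let $T_i$ be the number of pulls of arm $i$. The KL divergence between a learner's transcripts under instances $P$ and $P'$ is $\sum_i\mathbb E_P[T_i]\,\mathrm{KL}(P_i\|P'_i)$. If some event has probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$, this sum is at least $\log\frac1{2.4\delta}$.

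### A. A Fundamental Lower Bound

***Theorem 3:*** *There are absolute constants $\kappa,\epsilon_0>0$ such that the following holds for all $K\ge2$, $H,d\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$. For suitable integer budgets, polynomial in $K$ and $H$, every $(\epsilon,\delta)$-PAC learner has an instance with integer costs on which*

$$\mathbb E[\tau]\ge\kappa\,\frac{KH}{\epsilon^2}\Big(\Gamma+\log\frac1\delta\Big).$$

*Here one can take (a) $\Gamma=\min\{K,H,d\}$ with the unrestricted rule, or (b) $\Gamma=\min\{K,H\}$ with a suitable rule (1), provided $d\ge2$.*

*Proof:* It suffices to prove the two terms separately. Unused arms have zero reward and cost, and unused resources are never consumed.

**Step 1:** The confidence term follows the usual argument for best arm identification [4], [5]. Let every pull cost $1$, with budget $H$. Put $p=1/(4H)$ and $a=30\epsilon\le1/2$. Rewards are Bernoulli, with mean $(1+a)p$ for arm $1$ and $p$ for the others. In alternative $j\ne1$, the mean of arm $j$ is raised to $(1+2a)p$. In all these instances, the permitted loss is at most $1.5\epsilon$.

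Let $fH$ be a policy's expected number of pulls of arm $1$ in the original instance. Its loss there is at least $a(1-f)/4$, so success requires $f\ge4/5$.

A play in alternative $j$ can be coupled to agree with the original play except with probability $a/2$. Thus $f\ge4/5$ implies a loss of at least $a(4/5-1/4)/4>1.5\epsilon$ in that alternative. The divergence per pull of arm $j$ is $O(\epsilon^2/H)$. Applying the change of measure to the event $\{f\ge4/5\}$ and summing over $j$ gives

$$\mathbb E\tau=\Omega\big(KH\epsilon^{-2}\log\tfrac1\delta\big).$$

We may now assume that $\Gamma$ exceeds any fixed constant.

**Step 2:** Put $G=\lfloor K/4\rfloor$ and $D=\lfloor\Gamma/8\rfloor$. A *label* is a pair $(j,y)$ with $1\le j\le D$ and $y=\pm1$. The instances are indexed by $\sigma\in\{\pm1\}^{G\times D}$, with a new parameter $a\le1/2$. Both constructions contain the following arms.

- A *context arm* has reward $1$ and draws an index uniformly from $\{1,\dots,G\}$.
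- Each label has a *commit arm*, with reward $1/(2D)$.
- For $1\le k\le G$, *probe* $k$ fires with probability $1/H$, and otherwise has zero reward and cost. A firing has reward $1/8$ and carries label $(j,y)$ with probability $(1-a\sigma_{kj}y)/(2D)$.

Instance $0$ has uniform labels. Steps 3 and 4 specify the costs and establish two properties, with an absolute constant $\kappa_1>0$.

**(P1)** For every $\sigma$, $\ V_0^*+\kappa_1a\le V_\sigma^*\le2$.

**(P2)** Every policy has a replacement $\pi$, independent of $\sigma$ and at least as good in every instance, for which

$$V_\sigma^\pi-V_0^\pi=a\sum_{k,j}\lambda_{kj}\sigma_{kj},\qquad|\lambda_{kj}|\le\frac1{GD}.$$

We first show that these properties suffice. Take $a=6\epsilon/\kappa_1$, draw $\sigma$ uniformly, and apply (P2) to the learner's output. By (P1), success implies $Z:=\sum\lambda_{kj}\sigma_{kj}\ge\kappa_1/2$. Hence $\mathbb EZ^2\ge3\kappa_1^2/16$.

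The likelihood factors over the entries of $\sigma$, so they are independent given the transcript. If $\bar\sigma_{kj}$ are their posterior means, then

$$\mathbb EZ^2\le\frac{1+\sum_{k,j}\mathbb E\bar\sigma_{kj}^2}{GD}.$$

Let $I$ be the mutual information between $\sigma$ and the transcript. Pinsker's inequality gives $\sum\mathbb E\bar\sigma_{kj}^2\le2I$. Each pull has divergence at most $a^2/H$ from instance $0$, so $I\le a^2\mathbb E\tau/H$. Since $GD$ is large, $\mathbb E\tau=\Omega(HGD/a^2)$ on average over $\sigma$, as required.

In both constructions, a second firing always overflows. After the replacement in (P2), the label of the first firing will matter only on the events

$$F_k=\{\text{the context has been drawn, equals }k,\text{ and probe }k\text{ is the first to fire}\}.$$

Let $g_x\in[0,1]$ be the expected reward from that firing onward, given the preceding history and label $x$. Neither $g_x$ nor the law of that history depends on the instance. Therefore

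$$V_\sigma^\pi-V_0^\pi=\frac a{2D}\sum_{k,j}\mathbb E\big[\mathbf 1_{F_k}\big(g_{(j,-\sigma_{kj})}-g_{(j,\sigma_{kj})}\big)\big]. \tag{10}$$

Since $\mathbb P(F_k)\le1/G$, this has the form required by (P2).

**Step 3:** For (a), use the following $3D+5\le d$ resources.

- One unit resource is consumed by the context arm, and another by any firing. For each $j$, one unit resource is consumed by either commit arm $(j,\pm1)$.
- For each label $x$, one unit resource is consumed by commit arm $x$ and by a firing with label $x$.
- Two resources have budget $G$. Context $k$ costs $(k,G-k)$ and a firing of probe $k$ costs $(G-k,k)$. They fit together only when their indices agree.
- The last resource has budget $D$. A firing consumes all of it. A commit arm consumes one unit with probability $4/D$.

Replace any policy by one that pulls the context arm first, and then imitates it, supplying the stored outcome at its first request for that arm. If the original collects the context reward, the replacement makes the same successful pulls in another order. Otherwise the original earns at most $5/8$, while the replacement earns at least $1$. A firing of the wrong probe now overflows, so (10) and (P2) hold.

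Consider instance $0$. One policy draws the context, commits once for every $j$, and pulls the matching probe until it fires. It has at least $H/2$ pulls for the probe, so a firing occurs with probability at least $1/3$. The last resource is untouched with probability $(1-4/D)^D\ge2^{-8}$, and the label fits with probability $1/2$. Thus

$$V_0^*\ge\tfrac32+\tfrac18p_0,\qquad p_0=2^{-8}/6.$$

For any policy, let $E$ be the event that a firing succeeds after at least $D/2$ commits. On $E$, the total reward is at most $3/2+1/8$. Without a successful firing, it is at most $3/2$. After a successful firing, each further commit overflows with probability at least $4/D$, so further commits earn at most $1/8$ in expectation. A successful firing after fewer than $D/2$ commits therefore gives expected total at most $1+\frac14+\frac18+\frac18=\frac32$. It follows that every optimal policy has $\mathbb P(E)\ge p_0$.

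Exchanging the two labels of a pair is a symmetry of instance $0$. Given $\sigma$, we can thus choose an optimal policy for instance $0$ that draws the context $k$ first, acts optimally afterwards, and before the firing uses only commit arms $(j,\sigma_{kj})$.

Apply (10) to this policy. For an uncommitted $j$, the difference is zero by symmetry. For a committed $j$, label $(j,\sigma_{kj})$ overflows. So the difference is nonnegative, and it is at least $1/8$ if the last resource is untouched. Hence the gain is at least $\frac a{2D}\cdot p_0\cdot\frac D2\cdot\frac18$, which proves (P1).

**Step 4:** For (b), add a *prize arm* for each label, with reward $1/32$. The number of arms is $1+4D+G\le K$.

Order the classes as context, commits, probes, prizes. An arm is withdrawn once an arm of a later class has been pulled. The rule allows one context pull, one commit for each $j$, and one prize in total. Prize $x$ is also withdrawn once commit arm $x$ has been pulled. With the limit of $H$ pulls, this rule satisfies (1).

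Identify the labels with $1,\dots,2D$, and put $M=2D(G+1)$. Both budgets equal $5M$, and commits are free. The other costs are:

| Outcome | First cost | Second cost |
|---|---|---|
| Context $k$ | $M+2Dk$ | $M-2Dk$ |
| Probe $k'$ fires with label $x$ | $3M-2Dk'+x$ | $3M+2Dk'-x$ |
| Prize $x'$ | $M-x'$ | $M+x'$ |

Two firings never fit, while any two different rows do. All three rows fit exactly when $2D(k-k')+x-x'=0$, that is, when $k=k'$ and $x=x'$.

Replace any policy by one that, after the first firing, takes a prize whenever possible and then stops. This continuation is optimal. It depends on the label in value only on the events $F_k$, so (10) and (P2) hold.

Drawing the context, committing for every $j$ and then probing shows that $V_0^*\ge\frac32+\frac1{24}$. Let $E$ be the event that a play contains the context, at least $D/2$ commits, and a firing. The reward is at most $\frac32+\frac1{32}$ outside $E$, and at most $1/8$ more on $E$. So an optimal policy has $\mathbb P(E)\ge1/12$. With probability at least $1/12-1/H\ge1/24$, the event $E$ occurs with a pull to spare after the first firing.

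In instance $0$, the matching probe is at least as good as any other, and the chance of a prize depends on the commits only through their number. Choose an optimal policy that, given context $k$, uses only probe $k$ and commit arms $(j,\sigma_{kj})$, and takes a prize whenever possible after the firing. The difference in (10) equals $1/32$ if $j$ is committed and a pull remains. Otherwise it is zero. The gain is at least $\frac a{2D}\cdot\frac1{24}\cdot\frac D2\cdot\frac1{32}$, which proves (P1). ∎

**Remark 3.** Every pull in Step 1 has price $1/H$ and costs $B/H$. So Theorem 1 is optimal both in pulls and in resource spent. Parts (a) and (b) match the two choices of $S$ in Theorem 2 up to logarithms.

### B. Discussions

The instances in Step 1 have deterministic costs, and their optimal policy pulls the top-ratio arm throughout. With one budget, therefore, neither dependence between reward and cost nor the need for a fully adaptive policy raises the worst-case complexity. No factor $\log K$ is needed either. This answers the policy versions of the questions left open in [1].

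A second cost has a different effect. It can force the player to make order $K$ early decisions that depend on the law of a later arm, for each of order $K$ such arms. This is the source of the quadratic dependence on $K$.

Our results have three limitations. They bound pulls rather than running time, and the dynamic programs can be exponentially large. The logarithms in Theorem 2 may not be necessary. Finally, for the unrestricted rule with real costs and $2\le d\ll\min\{K,H\}$, we do not know whether the factor $d$ of the integer case is attainable.

## VI. Conclusion

We determined the sample complexity of learning an optimal budgeted policy: up to a constant for one budget, and up to logarithms for any number of budgets. Writing the Bellman equation as a reward-cost ratio prevents errors from accumulating over a play. Computing values level by level prevents the policy from overfitting its data. As a result, $\tilde O(K^2/\epsilon^2)$ plays' worth of data suffice, whatever the number of resources and the supports of the costs.
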